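# Lot-sizing with Short Start-up Times: Rounding the Master with a Constant Number of Extra Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation gives strong bounds for multi-item lot-sizing with start-up times, but a feasible master linear program does not imply a feasible schedule. We ask how many machines must be added to close this gap. We assume identical machines, capacities and start-up times that depend on the item but not on the period, and items that occupy at most one machine at a time. When no start-up is longer than a period, we show that if the master linear program is feasible with $m$ machines, then $m+15$ machines suffice, whatever the number of items, the demands and the horizon. When start-ups last up to $\kappa$ periods, $(2\kappa+1)(2\kappa+3)$ extra machines suffice. The accompanying increase in cost is also independent of $m$ and of the number of items. The proof uses necklace splitting and does not find the schedule in polynomial time. A polynomial variant uses $O(\kappa^2\log(m+\kappa))$ extra machines. One extra machine can be necessary, and no constant suffices if capacities vary over time.

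---

A plant operates several identical lines. Each product has one mould, which fits any line, and output is lost whenever a mould is mounted. The planner solves a linear program by column generation and learns that $m$ lines are enough, provided that each product may follow a weighted average of production plans. The plant must follow one plan per product. How many lines does it really need?

Vanderbeck (1998) applied column generation to this problem with a single line. He observed small but positive integrality gaps, and he closed by asking whether the decomposition remains useful with several machines. We examine what it guarantees in that setting.

There are $n$ items, $T$ periods and $m\ge1$ machines. Item $i$ has demands $d^i_t\ge 0$ and a capacity $C^i>0$ per period, and it loses $L^i$ units of capacity at each start-up. We assume $0\le L^i\le\kappa C^i$ for an integer $\kappa\ge1$. The variables are:

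- $x^i_t$, the production in period $t$, with $x^i_0$ the initial stock;
- $y^i_t$, which is 1 if item $i$ occupies a machine in period $t$, with $y^i_0=0$;
- $z^i_t=y^i_t(1-y^i_{t-1})$, which records a start-up.

A *run* is a maximal interval of occupied periods. Let $r_t(y)$ be the number of consecutive occupied periods ending with $t$, so that $r_t(y)=0$ if $y_t=0$. The capacity available in period $t$ is

$$a^i_t(y)=\min\{C^i,\ (r_t(y)\,C^i-L^i)^+\}.$$

For $\kappa=1$ this equals $C^iy_t-L^iz_t$, as in Vanderbeck's model. For larger $\kappa$ it covers the start-up times $L=kC+\sigma$ that he proposed for further study.

We write $x_{0,t}$ and $d_{1,t}$ for cumulative sums. After the stock variables are eliminated and a constant is dropped, the problem reads

$$[LCST_m]\qquad \min\ \sum_i\Big(c^i_0x^i_0+\sum_{t=1}^T\big(c^i_tx^i_t+f^i_ty^i_t+g^i_tz^i_t\big)\Big)$$

$$\sum_i y^i_t\le m\qquad\forall t\tag{1}$$

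$$x^i_{0,t}\ge d^i_{1,t}\qquad\forall i,t\tag{2}$$

$$x^i_t\le a^i_t(y^i)\qquad\forall i,\ t\ge1\tag{3}$$

$$x^i\ge0,\quad y^i\in\{0,1\}^T\qquad\forall i.\tag{4}$$

Here $c^i_t$ is the unit cost of supply in period $t$ plus the holding costs to the end of the horizon, while $f^i_t$ and $g^i_t$ are the set-up and start-up costs. All costs are non-negative and may vary over time. Initial stock may be forbidden for any chosen items, in which case (4) includes $x^i_0=0$. Surplus final stock is allowed, since it can be trimmed at no cost. Runs are intervals, so (1) allows each of them to stay on one machine.

A *plan* for item $i$ is a pair $P=(x,y)$ satisfying (2)–(4). Let $\mathcal P^i$ be the set of these plans. The master linear program is

$$[M_m]\qquad\min\Big\{\sum_i\sum_{P\in\mathcal P^i}\operatorname{cost}(P)\lambda_P:\ \sum_i\sum_{P\in\mathcal P^i}y^P_t\lambda_P\le m\ \ \forall t,\ \ \sum_{P\in\mathcal P^i}\lambda_P=1\ \ \forall i,\ \ \lambda\ge0\Big\},$$

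where $\lambda$ has finite support. It differs from the single-machine master only in the right-hand side $m$. We measure additional cost in multiples of

$$\Gamma=\max_i\Big(\max_tf^i_t+\max_tg^i_t+C^i\max_{t\ge1}c^i_t\Big),$$

which bounds the cost of operating one machine for one period.

In this paper we show that, for $\kappa=1$, a solution of $M_m$ of cost $Z$ can be replaced by a solution of $LCST_{m+15}$ of cost at most $Z+20\,T\,\Gamma$. For general $\kappa$ both constants are $O(\kappa^2)$. Hence, when initial stocks are forbidden and $\kappa$ is fixed, the least number of machines can be estimated in polynomial time to within an additive constant. We also give a polynomial rounding procedure that uses $O(\kappa^2\log(m+\kappa))$ extra machines. We first review earlier bounds, record some properties of the model, and examine what cannot be achieved.

## 1 Literature

Formulations with one column per production plan go back to Manne (1958), and their solution by column generation to Dzielinski and Gomory (1965). Lasdon and Terjung (1971) applied the method to identical parallel machines. Gicquel, Wolsey and Minoux (2012) study formulations for such machines with start-up costs, allowing an item on several machines at once. Vanderbeck (1998) gives a polynomial subproblem algorithm for continuous set-ups with start-up times of at most one period.

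The classical guarantee is Manne's observation that a basic solution splits at most $T$ items between several plans. Bitran and Matsuo (1986) derive error bounds from it for the capacitated model. The corresponding result for general separable problems is due to Aubin and Ekeland (1976). Vujanic *et al* (2016) obtain feasible solutions by reserving enough of each resource to absorb the split items. In our setting this reserve is $T$ machines.

General rounding methods do better. One can draw a plan for each item at random (Raghavan and Thompson, 1987). One can also combine the discrepancy theorem of Spencer (1985) with the repeated halving of Lovász, Spencer and Vesztergombi (1986). Table 1 lists the resulting bounds. These methods treat a plan as an arbitrary 0–1 vector, so they need no stationarity assumption, and their bounds grow with the horizon. We know of no earlier bound for $M_m$ that is independent of both $m$ and $T$.

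| Method | Extra machines |
|---|---|
| Basic solution | $T$ |
| Discrepancy rounding | $O(\sqrt T)$ |
| Randomised rounding | $O(\sqrt{m\log T}+\log T)$ |
| Theorem 9 (existence) | $15$ |
| Theorem 12 (polynomial time) | $O(\log(m+1))$ |

Table 1: Extra machines that suffice when $M_m$ is feasible, for stationary $C^i$ and $L^i\le C^i$.

We keep the halving scheme of Lovász *et al*, but we cut plans and recombine the pieces. The cuts come from the theorem of Hobby and Rice (1965), which underlies necklace splitting between two thieves (Goldberg and West, 1985; Alon and West, 1986). We need to control where the cuts fall as well as their number, and we do so by a parity argument. Alishahi and Meunier (2017) obtain a similar "one per colour" conclusion for independent sets in a coloured path. Our polynomial variant adapts the offline algorithm of Alon and Graur (2020), which alternates basic solutions with bisection.

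## 2 Modelling Issues

We omit the index $i$ when discussing one item. To *switch on* or *switch off* period $t$ is to set $y_t$ to 1 or 0. We write $y\wedge y'$ for the componentwise minimum.

**Observation 1**

*(a) The capacity $a_t(y)$ is non-decreasing in $y$, and $a_t(y\wedge y')=\min\{a_t(y),a_t(y')\}$.*

*(b) Switching off a period $q$ leaves the capacities before $q$ unchanged and lowers the total capacity by at most $C+L$.*

*(c) Let $(x,y)$ satisfy (3), with $y_p=0$ and $\kappa<p\le T-\kappa$. Once periods $p-\kappa,\dots,p+\kappa$ are switched on, $x$ leaves at least $C+L$ units of capacity unused in periods $p,\dots,p+\kappa$.*

Part (a) holds because $r_t$ has the same two properties. A run of length $r$ has total capacity $(rC-L)^+$, and removing one period leaves runs of lengths $r'$ and $r-1-r'$. This gives (b). In (c), the new capacity is $C$ in each of the $\kappa+1$ periods, whereas $x_p=0$ and $x_{p+1}+\dots+x_{p+\kappa}\le\kappa C-L$. ∎

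Let $\bar C_t$ be the capacity in period $t$ when every period is switched on. Define the *requirements*

$$R_T=d_{1,T},\qquad R_{t-1}=\max\{d_{1,t-1},\ R_t-\bar C_t\},$$

with $d_{1,0}=0$. By backward induction, every plan satisfies $x_{0,t}\ge R_t$ for $t=0,\dots,T$. Moreover,

$$R_t\ge d_{1,t}\qquad\text{and}\qquad R_t-R_{t-1}\le\bar C_t.\tag{5}$$

Our intermediate solutions may fall short of these requirements. A *draft* is a pair $(x,y)$ satisfying (3) and (4), together with a list of *debts*, each with a date in $\{1,\dots,T\}$, such that

$$x_{0,t}\ge R_t-(C+L)\,D(t)\qquad t=0,\dots,T.\tag{6}$$

Here $D(t)$ counts the debts of date at most $t$. A draft without debts is a plan, and a draft remains a draft if a date is brought forward. The cost of a draft is the objective evaluated at $(x,y)$.

A *family* is a collection of plans or drafts, possibly with several for one item. Its *load* in period $t$ is the number of its members with $y_t=1$.

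## 3 Integrality Issues

Initial stocks are forbidden throughout this section. We first show that some extra capacity is needed.

**Proposition 2** *For every $m$, there is an instance with $\kappa=1$ for which $M_m$ is feasible and $LCST_m$ is not.*

Take $T=9$ and $m=1$. Item 1 has $C=3$, $L=1$, and cumulative demands 2, 7 and 13 at periods 1, 5 and 9. Item 2 has $C=1$, $L=0$, and cumulative demands 1, 3 and 4 at periods 3, 7 and 9. Give weight $\frac12$ to the patterns $\{1,2,3,8,9\}$ and $\{1,4,5,6,7\}$ for item 1, and to $\{2,4,6,8\}$ and $\{3,5,7,9\}$ for item 2. Each pattern meets its demands, and every period has weight 1.

In an integer solution, item 2 takes at least four periods. Item 1 must then take exactly five, in at most two runs. Its first run starts in period 1 and has length 1 or 2, because item 2 needs period 2 or 3. Item 1 also needs three of the first five periods, so its second run ends by period 7. This leaves item 2 only two of the first seven periods, and it needs three. For larger $m$, add $m-1$ items that each need every period. ∎

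Next, stationarity cannot be dropped.

**Proposition 3** *If capacities may depend on the period, then for every $m$ there is an instance without start-up times for which $M_m$ is feasible and $2m$ machines are needed.*

Take $4m^2$ items, $2m$ *common* periods, and one further period for each set $S$ of $2m$ items. Let $s$ be the number of these sets that contain a given item. Item $i$ has a single demand $s$ at the end of the horizon. Its capacity is $s$ in a common period, 1 in a period $S\ni i$, and zero elsewhere. It must therefore use a common period or all the periods $S\ni i$.

Give weight $\frac12$ to the latter plan and weight $\frac1{4m}$ to each common period. Every period then has weight $m$. With $2m-1$ machines, at most $4m^2-2m$ items use a common period. Some $2m$ items do not, and they all need the period indexed by their set. ∎

Finally, unrestricted start-up times encode bin packing. An object of integer size $s$ becomes an item with $C=1$, $L=s-1$ and a unit demand in period $T$, where $T$ is the bin size. A fractional packing into $m$ bins gives a solution of $M_m$. A bound independent of $\kappa$ would thus bound the additive gap of the Gilmore–Gomory relaxation by a constant; Hoberg and Rothvoss (2017) prove a logarithmic bound for that gap. We do not attempt to remove the dependence on $\kappa$.

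## 4 Rounding Approach

The basic step replaces a family by one with half as many plans per item and about half the load. We pair the plans of each item and recombine each pair into two drafts. We then choose the recombinations so that the load is shared evenly and few debts fall due early. Finally, we repay the debts and spread the resulting work over the horizon.

### 4.1 Recombining two plans

Let $P$ and $Q$ be plans for the same item. Set $\alpha_{-1}=\beta_{-1}=0$ and, for $t=0,\dots,T$,

$$\alpha_t=\sum_{s=0}^t(x^P_s-x^Q_s)^+,\qquad\beta_t=\sum_{s=0}^t(x^Q_s-x^P_s)^+.$$

Each period $t$ with $y^P_t\ne y^Q_t$ contributes a *bead*. If $y^P_t=1$, the bead has *type* $+1$ and *position* $\alpha_{t-1}$. Otherwise it has type $-1$ and position $\beta_{t-1}$. The *string* of the pair lists the beads by position, with ties broken by period. Beads of the same type thus appear in chronological order.

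The *date* of a bead is the largest period among that bead and those before it in the string. A *signing* gives each bead a sign, $+1$ or $-1$. A *cut* is a pair of consecutive beads with different signs. It has the position and the date of its second bead.

A signing defines two set-up patterns. In a period with a bead of sign $-1$, let $(y^A_t,y^B_t)=(y^Q_t,y^P_t)$. In every other period, let $(y^A_t,y^B_t)=(y^P_t,y^Q_t)$. Then $y^A+y^B=y^P+y^Q$, and in a period with a bead

$$y^A_t-y^B_t=\text{type}\times\text{sign}.\tag{7}$$

**Proposition 4** *For any signing with $\nu$ cuts, the patterns $y^A$ and $y^B$ extend to drafts $A$ and $B$. Each has one debt per cut, with the date of that cut, and*

$$\operatorname{cost}(A)+\operatorname{cost}(B)\le\operatorname{cost}(P)+\operatorname{cost}(Q)+2\nu\Gamma.$$

If the string is empty, take $A=P$ and $B=Q$. Otherwise, let $u_1\le\dots\le u_\nu$ be the positions of the cuts, with $u_0=0$ and $u_{\nu+1}=\infty$. The cuts divide the beads into groups $0,\dots,\nu$ of constant sign. Give the segment $[u_j,u_{j+1})$ the sign of group $j$. Put

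$$W=\bigcup_{j=1}^{\nu}[u_j,\ u_j+C+L),$$

and let $U^+$ and $U^-$ be the sets of points outside $W$ that lie in positive and negative segments respectively. We shall use the following property:

> $(*)$ If $u\in U^+$, every bead with position in $(u-C-L,\,u]$ has sign $+1$. The same holds for $U^-$ and sign $-1$.

Indeed, let $u$ lie in segment $j$. Beads of later groups have positions at least $u_{j+1}>u$. If $j\ge1$, beads of earlier groups have positions at most $u_j$, and $u_j\le u-C-L$ because $u\notin W$.

Let $I_t=[\alpha_{t-1},\alpha_t)$ and $J_t=[\beta_{t-1},\beta_t)$, at least one of which is empty. With $|\cdot|$ denoting length, define

$$x^A_t=\min\{x^P_t,x^Q_t\}+|I_t\cap U^+|+|J_t\cap U^-|\qquad t=0,\dots,T.$$

Define $x^B$ in the same way with $U^+$ and $U^-$ exchanged. Both $x^A_t$ and $x^B_t$ lie between $x^P_t$ and $x^Q_t$, so (4) holds. Also $x^A+x^B\le x^P+x^Q$. By symmetry, it suffices to verify (3) and (6) for $A$.

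*Capacity.* Fix $t\ge1$. If $I_t\cap U^+$ and $J_t\cap U^-$ are both empty, (3) follows from Observation 1(a), since $y^A\ge y^P\wedge y^Q$.

Suppose that $I_t\cap U^+$ is non-empty; the other case is symmetric. Then $x^A_t\le x^P_t$. Let $r=r_t(y^A)$. If $r\ge r_t(y^P)$, then $x^A_t\le a_t(y^P)\le a_t(y^A)$.

Otherwise $y^P_{t-r}=1$ and $y^A_{t-r}=0$. Period $t-r$ therefore has a bead of type $+1$ and sign $-1$. Its position $\alpha_{t-r-1}$ lies between $\alpha_{t-1}-rC$ and $\alpha_{t-1}$. By $(*)$, every $u\in I_t\cap U^+$ satisfies

$$u\ge\alpha_{t-r-1}+C+L\ge\alpha_{t-1}+(C+L-rC).$$

So an initial part of $I_t$ of length $(C+L-rC)^+$ is excluded, and

$$x^A_t\le x^P_t-(C+L-rC)^+\le\min\{C,\ rC-L\}\le a_t(y^A).$$

*Requirements.* Let $\gamma=\min\{\alpha_t,\beta_t\}$. Every point of $[0,\gamma)\setminus W$ is counted in $x^A_{0,t}$, through some $I_s$ or some $J_s$ with $s\le t$. Hence

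$$x^A_{0,t}\ \ge\ \sum_{s=0}^t\min\{x^P_s,x^Q_s\}+\gamma-|W\cap[0,\gamma)|\ =\ \min\{x^P_{0,t},x^Q_{0,t}\}-|W\cap[0,\gamma)|.$$

The first term on the right is at least $R_t$. A cut of date $\tau>t$ has a position no smaller than that of a bead of period $\tau$. That position is $\alpha_{\tau-1}$ or $\beta_{\tau-1}$, and so is at least $\gamma$. Thus only cuts of date at most $t$ contribute to $W\cap[0,\gamma)$, each by at most $C+L$. This proves (6).

*Cost.* The total set-up cost is unchanged and the total production cost does not increase. The total number of start-ups in period $t$ can change only if periods $t-1$ and $t$ have beads of different signs.

If these beads have different types, the patterns $(1,0)$ and $(0,1)$ become $(1,1)$ and $(0,0)$, which saves a start-up. If they have the same type, one start-up is added. In that case the two beads are consecutive among the beads of their type, and a cut lies between them. A cut lies between at most one such pair of each type, so at most $2\nu$ start-ups are added. ∎

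### 4.2 Choosing the signs

We now sign the strings of all pairs together. A signing is *balanced* if, for every period, the sum of type × sign over its beads lies in $\{-1,0,1\}$.

We use the theorem of Hobby and Rice (1965) in the following form. *For any $T$ integrable real functions $\varphi_1,\dots,\varphi_T$ on an interval, there is a function $\sigma$ with values $\pm1$, changing sign at no more than $T$ points, such that $\int\sigma\varphi_t=0$ for every $t$.*

**Proposition 5** *Consider strings with at most $M\ge1$ beads of each period in total. There is a balanced signing that has, for every $t$, at most $bt$ cuts of date at most $t$, where*

*(i) $b=1$; or*

*(ii) $b=4(2+\lceil\log_2M\rceil)$, in which case the signing can be found in polynomial time.*

For (i), place the strings end to end. For each period with an even number of beads, append a dummy bead of that period and of type $+1$. Represent each bead by a unit interval. Let $\varphi_t$ equal the type on the beads of period $t$ and zero elsewhere, and apply the theorem.

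An odd number of terms $\pm1$ cannot sum to zero. So, for every period, $\sigma$ changes sign strictly inside one of its beads. There are $T$ periods and at most $T$ changes. Each period therefore has exactly one such *split* bead, and there are no other changes.

The unsplit beads of a period contribute an integer to $\int\sigma\varphi_t$. The split bead contributes less than 1 in absolute value, so that integer is zero. Delete the dummy beads. The remaining unsplit beads of each period now contribute $-1$, $0$ or $1$. If the split bead is not a dummy, give it a sign that keeps the total in this range.

This moves each change of sign to one end of its bead. Every cut therefore contains a split bead, and different cuts can be assigned different split beads. The date of a cut is at least the period of either of its beads. Hence at most $t$ cuts have date at most $t$.

For (ii), we maintain a partition of the strings into *pieces* of consecutive beads. Each piece has a value in $[-1,1]$, and the sum of type × value over the beads of each period is zero. Initially the pieces are the strings and all values are zero. A piece is *floating* if its value is not $\pm1$. When a piece is divided, both parts inherit its value.

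To *reduce* is to replace the floating values by an extreme point of the polytope defined by these $T$ equations and the bounds, keeping the other values fixed. The columns of the pieces that still float are then linearly independent.

The *class* of a bead is $\lceil\log_2(\text{date})\rceil$, and the class of a piece is that of its last bead. Classes do not decrease along a string. A piece of class $j$ has no bead of period greater than $2^j$, so after a reduction at most $2^j$ pieces of class $j$ float. There are also at most $2^jM$ beads of class $j$. For $j=\lceil\log_2T\rceil$ down to 0, proceed as follows.

1. Reduce. Divide each floating piece of class $j$ just before its first bead of class $j$, unless that bead is already first.
2. Divide each floating piece of class $j$ after every $M$th bead.
3. Repeat $\lceil\log_2M\rceil$ times: reduce, and bisect each floating piece of class $j$ that has more than one bead.

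Stage $j$ makes at most $2^j(2+\lceil\log_2M\rceil)$ divisions, each just before a bead of class $j$. Afterwards every floating piece of class $j$ is a single bead, and later stages divide only pieces of lower class.

At the end, reduce once more. By linear independence at most one bead of each period floats. Its value is zero, since all the other terms of its equation are integers. Giving it either sign yields a balanced signing. Cuts occur only at divisions, and those of date at most $t$ have class at most $\lceil\log_2t\rceil$. The bound follows from $\sum_{j\le\lceil\log_2t\rceil}2^j<4t$. ∎

### 4.3 Repaying the debts

An item may already be running when a debt falls due, so it cannot always be given more capacity at that date. However, an item running at full capacity keeps pace with its requirements, and repayment can wait for its next idle period.

**Proposition 6** *A debt of date $\tau$ can be removed from a draft at a cost of at most $(2\kappa+1)\Gamma$, without switching off any period. The set-ups added before $\tau$ lie in periods $\tau-\kappa,\dots,\tau-1$. At most $\kappa+1+(\kappa+1-\tau)^+$ set-ups are added from $\tau$ onwards.*

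Let $\tau'=\max\{\tau,\kappa+1\}$. Let $q$ be the first period from $\tau'$ onwards with $y_q=0$, or $q=T+1$ if there is none. Switch on periods $\tau'-\kappa,\dots,\tau'-1$ and $q,\dots,q+\kappa$, ignoring those beyond $T$. These set-ups are located as claimed.

The item now occupies all periods from $\tau'-\kappa$ to $\min\{q+\kappa,T\}$. Its capacity is therefore $\bar C_s$ for $\tau\le s\le\min\{q+\kappa,T\}$. Raise production to capacity in periods $\tau,\tau+1,\dots$ in turn, stopping as soon as $C+L$ units have been added. Call the result $x'$. By Observation 1(c), we stop by period $q+\kappa$ if that period exists.

We check (6) with the debt removed. Nothing changes for $t<\tau$. For $t\ge\tau$, the inequality is immediate if $C+L$ units have been added by period $t$. Otherwise $x'_s=\bar C_s$ for $\tau\le s\le t$, and (5) gives

$$x'_{0,t}\ \ge\ x_{0,\tau-1}+R_t-R_{\tau-1}\ \ge\ R_t-(C+L)D(\tau-1)\ \ge\ R_t-(C+L)(D(t)-1).$$

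We have added at most $2\kappa+1$ set-ups, no more start-ups than set-ups, and at most $(\kappa+1)C$ units of production. This gives the cost bound. ∎

### 4.4 Levelling the load

Many repayments may land in the same period. We relieve such a period by moving work to earlier ones, using whichever item is available.

**Proposition 7** *Suppose that a family of plans has load at most $\Lambda+e_t$ in each period $t$. Here $\Lambda$, $e_t$ and $\rho$ are non-negative integers, and $e_1+\dots+e_q\le\rho q$ for every $q$. Then the plans can be modified so that every load is at most $\Lambda+(2\kappa+1)\rho$, at a cost of at most $(2\kappa+1)\rho\,T\,\Gamma$.*

Put $w=2\kappa+1$ and divide the horizon into consecutive blocks of $w$ periods, the last of which may be shorter.

Suppose that a plan has $y_q=1$ and $y_p=0$, where $p$ is the middle period of a block before that of $q$. A *move* switches on this earlier block and then switches off period $q$. By Observation 1(b) and (c), the production lost from $q$ onwards can be made in the earlier block, so we again have a plan. A move adds at most $w$ set-ups, two start-ups and $(\kappa+1)C$ units of production. It costs at most $w\Gamma$.

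Treat the periods $q$ in increasing order. While the load of $q$ exceeds $\Lambda+w\rho$, choose an earlier block in which every load is below $\Lambda+w\rho$. Its middle period $p$ has a smaller load than $q$, so some plan has $y_q=1$ and $y_p=0$. Make the corresponding move. The loads before $q$ remain at most $\Lambda+w\rho$.

It remains to show that such a block exists. Let $v_j$ count the moves into block $j$, and decrease $e_q$ by one at each move out of $q$. The load of a period $t$ in block $j$ is then always at most $\Lambda+e_t+v_j$. While $q$ is being treated,

$$\sum_{t\le q}e_t+\sum_jv_j\le\rho q.\tag{8}$$

No move has yet entered the block of $q$. Thus $e_q>w\rho$ whenever a move is required, and in particular all the $e_t$ stay non-negative. If no block could be chosen, each of the $\lceil q/w\rceil-1$ earlier blocks would contribute at least $w\rho$ to the left side of (8). That side would then exceed $w\rho\lceil q/w\rceil\ge\rho q$, a contradiction.

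By (8), there are at most $\rho T$ moves. ∎

## 5 Rounding Results

Let $H=2\kappa^2+4\kappa+1$. The steps of Section 4 combine as follows.

**Proposition 8** *Consider a family with an even number of plans for each item, cost $Z$, and load at most $M$ in every period. Let $b$ take either value in Proposition 5. There is a family with half as many plans for each item, load at most $\lceil M/2\rceil+Hb$, and cost at most*

$$Z/2+(\kappa+1)(2\kappa+3)\,b\,T\,\Gamma.$$

*For the second value of $b$, it can be found in polynomial time.*

Pair the plans of each item arbitrarily. Their strings have at most $M$ beads of each period. Sign them by Proposition 5 and apply Proposition 4 to every pair. We obtain a family of drafts $A$ and a family of drafts $B$.

In each period the two loads sum to at most $M$. By (7) they differ by at most one, so both are at most $\lceil M/2\rceil$. There are at most $bT$ cuts, so the cheaper family costs at most $Z/2+bT\Gamma$. Keep this family.

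It has at most $bt$ debts of date at most $t$, for every $t$. List the debts by date and bring the $j$th forward to date $\lceil j/b\rceil$. Each date now carries at most $b$ debts. Remove them one at a time by Proposition 6, at a total cost of at most $(2\kappa+1)bT\Gamma$.

Call an added set-up *early* if it precedes the date of its debt, and *late* otherwise. Each period receives at most $\kappa b$ early set-ups. Let $e_t$ be the number of late set-ups in period $t$. The late set-ups of a debt of date $\tau$ lie in distinct periods from $\tau$ onwards. For $q\ge\kappa$ we therefore have

$$\sum_{t\le q}e_t\ \le\ b\sum_{\tau=1}^q\Big(\min\{q-\tau+1,\ \kappa+1\}+(\kappa+1-\tau)^+\Big)\ =\ (\kappa+1)\,b\,q.$$

For $q<\kappa$, the left side is at most $bq^2$, so the same bound holds.

Apply Proposition 7 with $\Lambda=\lceil M/2\rceil+\kappa b$ and $\rho=(\kappa+1)b$. The load bound follows from $\kappa+(2\kappa+1)(\kappa+1)=H$. The cost bound follows from

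$$1+(2\kappa+1)+(2\kappa+1)(\kappa+1)=(\kappa+1)(2\kappa+3).$$

Every step other than Proposition 5(i) is polynomial. ∎

We can now answer the opening question. As in the formulation $LCST_m$, capacities and start-up times are stationary, $L^i\le\kappa C^i$, and each item occupies at most one machine at a time.

**Theorem 9** *Let $K=(2\kappa+1)(2\kappa+3)$. If $M_m$ has a solution of cost $Z$, then $LCST_{m+K}$ has a solution of cost at most $Z+(2\kappa+2)(2\kappa+3)\,T\,\Gamma$. For $\kappa=1$, this is a solution on $m+15$ machines of cost at most $Z+20\,T\,\Gamma$.*

Let the solution $\lambda$ use $N$ plans, and let $k$ be the least integer with $2^k>N$. Take $\lceil2^k\lambda_P\rceil$ copies of each plan $P$, and keep the $2^k$ cheapest copies for each item. This family has load at most $M_k=2^km+N$. Its cost is at most $2^kZ$, because the weights $2^k\lambda$ are a fractional way of choosing $2^k$ of the available copies for each item.

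Apply Proposition 8 with $b=1$, $k$ times. Let $M_j$ be the load bound when $2^j$ plans per item remain, so that $M_{j-1}=\lceil M_j/2\rceil+H$. Since $K=2H+1$, we have $M_{j-1}-K\le(M_j-K)/2$. Hence

$$M_0\le K+M_k/2^k<m+K+1.$$

As $M_0$ is an integer, $M_0\le m+K$. The cost added by each step is halved by every later step. The total addition is therefore at most twice $(\kappa+1)(2\kappa+3)T\Gamma$. ∎

The price of initial stock does not appear in $\Gamma$. So if initial stock is the only thing charged for, the rounded solution costs no more than the master solution. If initial stock is forbidden, we obtain the following.

**Corollary 10** *Suppose that initial stocks are forbidden and that each item has a plan. Let $m^*$ and $m_{LP}$ be the least positive integers for which $LCST_m$ and $M_m$ respectively are feasible. Then $m_{LP}$ can be computed in polynomial time, and*

$$m_{LP}\le m^*\le m_{LP}+(2\kappa+1)(2\kappa+3).$$

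Only the computation needs comment. For feasibility we may take $x_t=a_t(y)$. The subproblem then minimises a linear function of $y$ subject to (2). Since $a_t$ takes at most two non-zero values, the cumulative capacity takes $O(T^2)$ values. A dynamic program whose state is the period, the current run length and the cumulative capacity solves the subproblem in polynomial time. The equivalence of separation and optimisation (Grötschel, Lovász and Schrijver, 1988) then solves the master, for each $m\le n$. ∎

Because production may be taken at capacity, Corollary 10 also applies to the "all-or-nothing" discrete set-up model. In the other direction, initial stock can replace the extra machines.

**Corollary 11** *Let $\kappa=1$, let initial stocks be allowed for all items, and put $\Gamma_0=\max_iC^ic^i_0$. The optimal values of $LCST_m$ and $M_m$ differ by at most $T(35\,\Gamma+30\,\Gamma_0)$.*

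Start from the solution of Theorem 9 and switch off at most 15 set-ups per period. By Observation 1(b), each removal is compensated by $C+L\le2C$ units of initial stock. It also creates at most one start-up. ∎

The signing used in Theorem 9 comes from a topological existence theorem. Replacing it by the second signing of Proposition 5 gives an algorithm.

**Theorem 12** *Under the assumptions of Theorem 9, given an explicit rational solution of $M_m$ of cost $Z$, one can find in polynomial time a solution on $m+O(\kappa^2\log(m+\kappa))$ machines of cost at most $Z+O(\kappa^2\log(m+\kappa))\,T\,\Gamma$.*

Start from the same family as before, which has at most $2N$ plans per item. Apply Proposition 8 with $b_j=4(2+\lceil\log_2M_j\rceil)$, so that $M_{j-1}=\lceil M_j/2\rceil+Hb_j$. Put $\ell_j=j+\log_2(m+H)$. We show by downward induction that

$$M_j\le2^j(m+1)+40H(\ell_j+2).\tag{9}$$

This holds for $j=k$. Suppose that it holds for some $j\ge1$. Then $\ell_j\ge4$, and each of $2^j(m+1)$, $H$ and $(\ell_j+2)/2$ is at most $2^{\ell_j}$. So $M_j\le81\cdot4^{\ell_j}$ and $b_j\le40+8\ell_j$. Consequently

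$$M_{j-1}\le2^{j-1}(m+1)+H(28\ell_j+80)+\tfrac12\le2^{j-1}(m+1)+40H(\ell_j+1),$$

which is (9) for $j-1$. The case $j=0$ bounds the number of machines. The added cost is at most

$$(\kappa+1)(2\kappa+3)\,T\,\Gamma\sum_{j\ge1}2^{1-j}(40+8\ell_j),$$

which has the stated order. All production quantities remain multiples of a common denominator of the input, and they stay bounded by the input capacities and initial stocks. Their encoding length therefore remains polynomial. ∎

## 6 Final Remarks

With stationary capacities, bounded start-up times and one machine at a time per item, the master linear program underestimates the number of machines by at most a constant. This constant does not grow with the horizon, although each period adds a linking constraint. Each such constraint calls for one cut per halving, and each period of an extra machine provides room to repair a fixed share of a cut. The guarantee is informative for large plants. It does not explain the small gaps that Vanderbeck observed on a single line.

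Several questions remain. For $\kappa=1$ the best constant lies between 1 and 15. We do not know whether a schedule with a constant number of extra machines can be found in polynomial time, nor whether the quadratic dependence on $\kappa$ is needed. Our levelling step uses the fact that the number of machines is the same in every period, and our recombination step uses the fact that $y$ is binary. Machine calendars, and items that can run on several machines at once, are therefore not covered.
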